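# One-Cell Syntheses: A Sharp Sufficient Condition and Nonoptimal Examples

Claude

*Autonomous unpublished manuscript*

Boltyanski's theorem on regular synthesis [3] makes the Maximum Principle sufficient for optimality. Its proof differentiates the trajectories at the moment of arrival. We determine how far this step can be weakened when there is one cell and the feedback is $C^1$ in the cell and continuous up to a $C^2$ terminal hypersurface, which the trajectories meet transversally. For $C^1$ data, such a synthesis is optimal if its flow stretches by $O(1/h)$ up to distance $h$ from the target, and in the plane it is always optimal. In every dimension $n\ge3$, each faster rate admits a nonoptimal synthesis with $C^1$ data. With no bound on the rate, there are nonoptimal syntheses with $C^\infty$ data for $n\ge3$ and with polynomial data for $n\ge5$.

*Keywords:* Maximum principle; Regular synthesis; Field of extremals; Plykin attractor; Solenoid

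*AMS Math. Classification Index:* Primary: 49K15, 49N35; Secondary: 49L20, 37D45

## 1. SYNTHESIS WITH ONE CELL

Let a controlled object and a performance index be given by

$$\dot x=f(x,u),\quad x\in R^n,\ u\in U\subset R^r;\qquad J=\int_{t_0}^{t_1}f^0(x,u)\,dt. \tag{1}$$

The *data* $f,f^0$ are of class $C^1$ on $R^n\times R^r$. Controls are piecewise continuous on closed segments, and the duration is free. The terminal set is $M_1=\{z(x)\le0\}$, where $z\in C^2$ and $dz\ne0$ on $S=\{z=0\}$. Let $G\supset M_1$ be the set of points that can be steered to $M_1$, and put $\sigma=G\setminus M_1$.

*Lagrange Problem* Given $x_0\in\sigma$, minimize $J$ over the processes that go from $x_0$ to $S$ and lie in $\sigma$ before the last moment.

DEFINITION 1 A function $v:\sigma\cup S\to U$ is a *one-cell synthesis* if $G$ is open and the following hold.

(a) $v$ is $C^1$ in $\sigma$ and continuous on $\sigma\cup S$.

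(b) Put $X(x)=f(x,v(x))$. Each trajectory of $X$ starting in $\sigma$ remains there until it reaches $S$, which happens in finite time, and $\langle dz,X\rangle<0$ on $S$. Following [3], we call these trajectories *indicated*.

(c) Each indicated trajectory, with the control $u(t)=v(x(t))$, satisfies the Maximum Principle. That is, for $H=\psi_0f^0+\langle\psi,f\rangle$ there are $\psi_0\le0$ and $\psi(t)$, not both zero, such that

$$\dot\psi=-H_x,\qquad \max_{u\in U}H=H|_{u=u(t)}=0,\qquad \psi(t_1)\perp S. \tag{2}$$

We denote by $-\omega(x)$ the cost of the indicated trajectory from $x$, and put $\omega=0$ on $M_1$.

Let the trajectory from $x_0$ end at $x_1$. Take a small box $\Omega$ about $x_1$ with $C^2$ coordinates $(y,z)$, in which $X$ is bounded and $\dot z\le-c<0$ for $z\ge0$. There is a neighborhood $W$ of $x_0$ with the following property. For all small $h>0$, the final arc of the trajectory from $x\in W$ crosses the level $\{z=h\}$ at one point $\pi_h(x)\in\Omega$, and the rest of the arc has length and duration $O(h)$.

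The map $\pi_h$ and the cost $J_h(x)$ of going from $x$ to $\pi_h(x)$ are $C^1$ on $W$. Moreover, $J_h\to-\omega$ uniformly on $W$, and $\omega=O(z)$ near $S$. Hence $\omega$ is continuous on $G$.

Thus Definition 1 is the regular synthesis of [3, Definition 2] with a single cell $\sigma$ and exit set $\Pi(\sigma)=S$, the configuration of Example 4 in [3]. We have added the continuity of $v$ up to $S$.

Theorem 6 of [3] asserts that every regular synthesis is optimal. Its proof uses the differentiability of the point and the time of arrival. This is justified when $v$ extends smoothly across $S$, but the printed definition asks only for smoothness on the cell. The earlier theorems of Boltyanski [2] and Brunovský [4, 5] also rely on differentiability up to arrival. Piccoli and Sussmann [11] removed the cells and covered Fuller's problem, but they still require a weak differentiability of the family of extremals on the whole time interval. Garavello's verification theorems [6] take Bellman inequality as a hypothesis, and here that inequality is the point at issue.

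We ask how much regularity at arrival is really needed, and measure it by the *stretching* $\|D\pi_h\|$.

- Stretching $O(1/h)$, even in the mean, implies optimality (Theorem 1). In the plane no condition is needed (Theorem 2).
- For $n\ge3$ and $C^1$ data, the rate $1/h$ cannot be multiplied by any factor tending to infinity. With no bound on the stretching, optimality can fail for $C^\infty$ data (Theorem 3). In particular, Theorem 6 of [3], read literally, is false for $n\ge3$.
- For $n\ge5$, optimality can fail for polynomial data satisfying the strict Legendre condition throughout the cell (Theorem 4).

The constructions use Lagrangians of Mañé's type [10], the attractor of Plykin [12], and the Smale–Williams solenoid (see [9, Chapter 17]). The closest phenomenon known to us is described by Arnaud and Féjoz [1], who relate the isotropy of invariant manifolds of conformally symplectic systems to entropy and show that isotropy can fail. Here the non-isotropic family must cover a region of $R^n$ simply, arrive in finite time, and satisfy the transversality condition.

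## 2. SUFFICIENT CONDITION IN TERMS OF STRETCHING

THEOREM 1 *Let $v$ be a one-cell synthesis. Suppose that each point of $\sigma$ has a neighborhood $W$ for which*

$$\liminf_{h\to0}\ h\int_W\|D\pi_h(x)\|\,dx<\infty. \tag{3}$$

*Then $\omega\in C^1(\sigma)$ and all indicated trajectories are optimal.*

*Proof* Put $\ell(x)=f^0(x,v(x))$. At the terminal moment, $\psi=\mu\,dz$ and $\psi_0\ell+\mu\langle dz,X\rangle=0$. If $\psi_0=0$, then $\mu=0$ and $\psi\equiv0$, which is excluded. So we may take $\psi_0=-1$, and then $\mu=\ell/\langle dz,X\rangle$ on $S$.

The linear equation in (2) now determines $\psi$ from the remaining part of the trajectory. Hence $\psi$ is a function $\psi(x)$ of the current point. We put $\psi=\mu\,dz$ on all of $S$. The indicated trajectories and their durations depend continuously on the initial point, so $\psi$ is a continuous 1-form on $\sigma\cup S$. There it satisfies

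$$\langle\psi(x),f(x,u)\rangle\le f^0(x,u)\quad(u\in U),\qquad \langle\psi,X\rangle=\ell. \tag{4}$$

We first recall the classical invariance argument. For $x\in\sigma$, the function $x'\mapsto\langle\psi(x),f(x,v(x'))\rangle-f^0(x,v(x'))$ has a maximum at $x'=x$. Therefore $(\psi f_u-f^0_u)Dv=0$, and the conjugate system can be written as $\dot\psi=d\ell-\psi\,DX$. For a solution $\delta x$ of the variational equation of $X$ this gives $\frac d{dt}\langle\psi,\delta x\rangle=\langle d\ell,\delta x\rangle$. Integrating, and using $\langle\psi,X\rangle=\ell$ for the variation of the passage time, we obtain

$$dJ_h=\pi_h^*\psi-\psi\quad\text{on }W. \tag{5}$$

Next we show that on the level $\{z=h\}$ the form $\psi$ is exact up to $o(h)$. We use the coordinates $(y,z)$ in $\Omega$; a $C^2$ change of coordinates preserves the class of the data and conditions (2). Write $f=(f^y,f^z)$ and $\psi=p\,dy+q\,dz$. After shrinking $\Omega$ and $W$, the denominator of

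$$m(y',y)=\frac{f^0(y',0,v(y,0))}{f^z(y',0,v(y,0))}$$

is negative. By (4), $\mu(y')\ge m(y',y)$, with equality for $y'=y$. Hence

$$m(y',y)-m(y,y)\le\mu(y')-\mu(y)\le m(y',y')-m(y,y').$$

The derivative of $m$ in its first argument is jointly continuous. It follows that $\mu\in C^1$ and $\mu_y=(f^0_y-\mu f^z_y)/f^z$.

On the other hand, along an indicated trajectory

$$\frac{dp}{dz}=\frac{f^0_y-pf^y_y-qf^z_y}{f^z}.$$

The right-hand side is continuous up to $S$, where it equals $\mu_y$, and $p=0$ on $S$. Consequently $p(y,h)=h\mu_y(y)+o(h)$, uniformly on $\pi_h(W)$. Regarding $\mu$ as a function of $y$ on $\Omega$, we get from (5)

$$\big|\psi+d(J_h-h\,\mu\circ\pi_h)\big|\le o(h)\,\|D\pi_h\|\quad\text{on }W.$$

By (3), the right-hand side tends to zero in $L^1(W)$ along a sequence $h\to0$. Also $J_h-h\,\mu\circ\pi_h\to-\omega$ uniformly. Thus $d\omega=\psi$ in the sense of distributions, and $\omega\in C^1(\sigma)$ because $\psi$ is continuous.

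Now (4) is Bellman inequality for $\omega$. Integrating it along any competing process and using the continuity of $\omega$ at $S$, we find $J\ge-\omega(x_0)$. ■

THEOREM 2 *For $n=2$, every one-cell synthesis is optimal.*

*Proof* Take for $W$ a small flow box of $X$, with transversal coordinate $a$ running over an interval. The $y$-coordinate of $\pi_h$ is a function $\eta_h(a)$. It is a passage map between two transversals inside $\sigma$, so its derivative does not vanish. Hence $\eta_h$ is monotone, and $\int|\eta_h'|\,da$ is at most the width of $\Omega$. This gives (3). ■

## 3. NONOPTIMAL SYNTHESES IN DIMENSION THREE

From now on $x=(y,z)\in R^{n-1}\times R$, $M_1=\{z\le0\}$, and $U$ is a sufficiently large closed ball in $R^{n-1}$. All our constructions concern the object

$$\dot y=c(z)u,\quad \dot z=-c(z),\quad f^0=c(z)L(y,z,u),\qquad c(z)=(1-z)^2. \tag{6}$$

The factor $c$ serves only to make $G=\{z<1\}$ and $\sigma=\{0<z<1\}$. Along a process, $u=-dy/dz$ and $J=\int_0^{z(t_0)}L\,dz$.

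LEMMA 1 *Let $L\in C^1$ be convex in $u$ and vanish for $z=0$. Let $v$ be bounded and continuous on $\sigma\cup S$, and $C^1$ in $\sigma$. Suppose that every solution of $-dy/dz=v(y,z)$ satisfies the Euler equation $-\frac d{dz}L_u=L_y$ for $0<z<1$. Then $v$ is a one-cell synthesis for (6).*

*Proof* Conditions (a) and (b) are clear. Put $\psi_0=-1$ and $\psi=p\,dy+q\,dz$, where $p=L_u$ and $q=\langle p,v\rangle-L$ are evaluated at $u=v$. By convexity,

$$H=c\,\big(\langle p,u\rangle-q-L(y,z,u)\big)\le0,$$

with equality at $u=v$. The Euler equation gives $\dot p=cL_y$, and differentiating $q$ then gives $\dot q=cL_z$. These two equations form the conjugate system. Finally, $p=q=0$ on $S$. ■

The next lemma puts the Plykin attractor in the form we need.

MAIN LEMMA *There exist numbers $\lambda>1$ and $R$, a $C^\infty$ vector field $Y(s,\xi)$ and a $C^\infty$ field $Q(s,\xi)$ of nonnegative quadratic forms on the plane, both $1$-periodic in $s$ and zero for $|\xi|\ge R$, and a $C^\infty$ embedding $E$ of a closed square $\Sigma$ with coordinates $(\alpha,\beta)$ into $\{|\xi|<R\}$, with the following property. The flow $\Phi_s$ of $Y$, with $\Phi_0=\mathrm{id}$, satisfies for $s\ge0$*

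$$\|D\Phi_s\|\le C\lambda^s\ \text{ everywhere},\qquad(\Phi_s\circ E)^*Q(s,\cdot)=\lambda^{2s}d\alpha^2. \tag{7}$$

*Proof* The matrix $A=\begin{pmatrix}5&2\\2&1\end{pmatrix}$ acts on the torus $T^2=R^2/Z^2$ and has eigenvalues $\lambda=3+2\sqrt2$ and $\lambda^{-1}$. It fixes the four fixed points of $-I$. Around each of them take orthonormal coordinates $\zeta=(\alpha,\beta)$ with $A\zeta=(\lambda\alpha,\lambda^{-1}\beta)$. Put $r=|\zeta|$, and let $\Delta(a)$ be the union of the four discs $r<a$.

For small $r_0$ there is a smooth nonincreasing function $b(r)$ such that $b=\lambda^2$ exactly on $[0,r_0]$, $b=1$ for $r\ge1/10$, and $rb'>-b$. Since $0<\partial_\beta(b\beta)\le b$, the formula $(\alpha,\beta)\mapsto(\alpha,b(r)\beta)$ in the four discs defines a diffeomorphism of $T^2$. Follow it by $A$. The composition equals $\zeta\mapsto\lambda\zeta$ on $\Delta(r_0)$.

Inside $\Delta(r_0)$ replace this map by $\zeta\mapsto l(r)\zeta/r$. Here $l$ is smooth, $l'>0$, $l(r)=r$ for $r\le r_0/2$, $l(r)>r$ for $r>r_0/2$, and $l(r)=\lambda r$ near $r_0$. We obtain a diffeomorphism $F$ of $T^2$ that commutes with $-I$.

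Put $K=T^2\setminus\Delta(2r_0)$. Since $F(\Delta(r_0))=\Delta(\lambda r_0)$, the complement of $\Delta(r_0)$ is mapped into $K$. In particular $F(K)\subset K$. On $K$, the matrix of $DF$ in the frame $\partial_\alpha,\partial_\beta$ is

$$\begin{pmatrix}\lambda&0\\ *&d\end{pmatrix},\qquad 0<d\le b(2r_0)/\lambda<\lambda.$$

Therefore $(F^j)^*d\alpha=\lambda^jd\alpha$ and $\|DF^j\|\le C\lambda^j$ on $K$ for $j\ge0$.

The last estimate holds on the whole torus. Indeed, choose $r_1\in(r_0/2,r_0)$ with $\|DF\|\le\lambda$ on $\Delta(r_1)$. Once outside $\Delta(r_1)$, an orbit reaches $K$ within a bounded number of steps.

The quotient $T^2/\{\pm I\}$ is a sphere, and $F$ is the identity near the branch points. Removing one branch point, we obtain a compactly supported diffeomorphism of the plane, again denoted by $F$. The estimate $\|DF^j\|\le C\lambda^j$ persists, because $F$ moves only points of a compact invariant set that avoids the branch points. The form $d\alpha^2$ descends to the quotient away from the branch points. Cutting it off outside the image of $K$ gives a smooth, nonnegative, compactly supported form $Q_0$.

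By Smale's theorem [13], a diffeomorphism of a square that is the identity near the boundary is smoothly isotopic to the identity through such diffeomorphisms. Make this isotopy stationary near its ends and repeat it periodically. This gives $Y$, with $\Phi_{s+1}=\Phi_s\circ F$.

Choose $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\sum_j\chi(s-j)=1$, and put

$$Q(s,\cdot)=\sum_{j\in Z}\chi(s-j)\,\lambda^{2(s-j)}\,(\Phi_{s-j})_*Q_0.$$

For $s\ge0$ only the terms with $j\ge0$ occur, and $\Phi_s=\Phi_{s-j}\circ F^j$. Hence $\Phi_s^*Q(s,\cdot)=\lambda^{2s}d\alpha^2$ on the image of $K$. It remains to take for $E$ a small coordinate square in $K$ and to choose $R$ large. ■

THEOREM 3 *Let $n\ge3$.*

(i) *There are a function $L\ge0$ of class $C^\infty$, convex and quadratic in $u$, and a one-cell synthesis $v\in C^\infty(\sigma)$ for (6), with $v=0$ on $S$, such that the minimal cost is zero from every point of $\sigma$, while the indicated trajectories from a nonempty open set have positive cost.*

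(ii) *Let $\kappa(h)\to\infty$ as $h\to0$. If $L$ is only required to be $C^1$, the example in* (i) *can be chosen so that, for every $W$ with compact closure in $\sigma$,*

$$\sup_W\|D\pi_h\|\le\kappa(h)/h\quad\text{for all small }h.$$

*Proof* It suffices to treat $n=3$. For larger $n$, let $L$ be independent of the additional variables and put the additional components of $v$ equal to zero.

Below we choose smooth functions $\rho>0$, $\varepsilon>0$ and $s$ of the variable $z>0$, with $\rho$ increasing and $s\ge0$ on $(0,1]$. A prime denotes $d/dz$. With $\Lambda=\rho\lambda^s$, these functions will satisfy

$$|\rho'|+\rho|s'|\to0,\qquad\varepsilon\to0,\qquad\varepsilon\Lambda\to\infty\qquad(z\to0). \tag{8}$$

*The Lagrangian.* Let $\vartheta$ be a smooth nonincreasing function, equal to $1$ exactly on $[0,R]$ and to $0$ on $[2R,\infty)$. Write $\xi=y/\rho$ and define, for $z>0$,

$$Z(y,z)=-\rho s'\,Y(s,\xi)-\rho'\,\vartheta(|\xi|)\,\xi,\qquad L=\tfrac12\varepsilon\,Q(s,\xi)[u-Z]. \tag{9}$$

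For $z\le0$ put $Z=0$ and $L=0$. By (8), $Z$ is continuous. The solutions of $-dy/dz=Z$, which we call *reference curves*, are therefore admissible. They have zero cost, and one passes through each point of $\sigma$. In the disc $|\xi|\le R$ they are given by $\xi=\Phi_{s(z)}(\xi_0)$.

*The synthesis.* In the tube $y=\rho\,\Phi_s(E(\alpha,\beta))$, $0<z\le1$, use $(\alpha,\beta,z)$ as coordinates. Along any curve in the tube,

$$u-Z=-\rho\,D(\Phi_s\circ E)\,(\alpha',\beta'). \tag{10}$$

By (7), the Lagrangian becomes that of a free particle of variable mass:

$$L=\tfrac12m(z)\,(\alpha')^2,\qquad m=\varepsilon\Lambda^2.$$

By (8), $m\to\infty$, so $\tau(z)=\int_0^zm^{-1}dz$ is finite. Take a smooth function $g\not\equiv0$ with compact support inside $\Sigma$ and $\tau(1)|g_\alpha|\le1/2$. Consider the curves

$$\alpha=\alpha_0+\tau(z)\,g(\alpha_0,\beta_0),\qquad\beta=\beta_0. \tag{11}$$

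They satisfy the Euler equations, since $m\alpha'$ is constant and $L$ does not involve $\beta$ or $\beta'$. For each $z\le1$, formula (11) is a diffeomorphism of $\Sigma$, equal to the identity outside the support of $g$. These diffeomorphisms are uniformly bi-Lipschitz.

Outside the tube take the reference curves. They satisfy the Euler equations because $L$ attains its minimum value $0$ along them. The two families together foliate $\sigma$ smoothly. Let $v$ be the corresponding field $-dy/dz$. By (7) and (10),

$$|v-Z|\le C\Lambda/m=C/(\varepsilon\Lambda)\to0.$$

Thus $v$ is bounded and extends continuously by $0$ to $S$. The cost of the curve (11) from height $z$ equals

$$\tfrac12\,g(\alpha_0,\beta_0)^2\,\tau(z), \tag{12}$$

which is positive wherever $g\ne0$. By Lemma 1, it remains to choose $\rho,\varepsilon,s$ and to check the smoothness of $L$ and the stretching.

*Case* (i). Take

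$$\rho=z^3,\qquad s=1/z,\qquad\varepsilon=\lambda^{-1/(2z)}.$$

Then (8) holds. Every derivative of $Z$ and of $Q(s,y/\rho)$ in $(y,z)$ is bounded by a power of $1/z$ as $z\to0$. Since $\varepsilon$ is flat at $0$, we have $L\in C^\infty$.

*Case* (ii). Choose a smooth nondecreasing function $\bar k:R\to[1,\infty)$, tending to infinity and with bounded first and second derivatives, such that $k(z)=\bar k(\ln(1/z))$ satisfies $k^4\le\kappa$ near $0$. One may take $1$ plus a sum of sufficiently sparse translates of a smooth step. Put

$$\rho=z/k,\qquad\varepsilon=z/k^2,\qquad\lambda^s=k^4/z^2.$$

Then $\Lambda=k^3/z$ and $\varepsilon\Lambda=k$. For $i=1,2$ we have $\rho^{(i)}=O(\rho z^{-i})$ and $s^{(i)}=O(z^{-i})$; also $\varepsilon'=O(\varepsilon/z)$. In particular (8) holds.

The first derivatives of $Z$ and of $Q(s,y/\rho)$ are $O(1/\rho)$. Hence $L$ and its first derivatives are $O(\varepsilon/\rho)=O(1/k)$, uniformly for bounded $u$. Thus $L\in C^1$.

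For trajectories in the disc $|\xi|\le R$, relations (7) and (11) give $\|D\pi_h\|\le C_W\Lambda(h)$. Outside this disc, $\xi$ follows the radial field $(1-\vartheta(|\xi|))\xi$ in the time $\ln(1/\rho)$. The derivative of this field has norm at most $1$, except in an annulus that every orbit crosses in bounded time. So the stretching is $O(1/\rho)$ in $\xi$, and hence bounded in $y$. Altogether,

$$\|D\pi_h\|\le C_Wk(h)^3/h\le\kappa(h)/h$$

for small $h$. ■

*Remark* For $n=3$, the function $v$ vanishes when $|y|\ge2R\rho(z)$. It is therefore $C^\infty$ up to $S$ except at one point.

In [3], each exit set $\Pi(\sigma)$ is formally a bounded curved polyhedron. To meet this requirement, take a square grid in $S$, one square of which contains the disc $|y|\le2R\rho(1)$ in its interior. The vertical cylinders over the faces of the grid are then cells of the first type. For $n>3$, take the product with a grid in the additional variables.

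## 4. NONOPTIMAL SYNTHESES WITH POLYNOMIAL DATA

The Lagrangian in Theorem 3(i) contains a flat factor, and its matrix $L_{uu}$ is singular. Neither feature is essential.

THEOREM 4 *Let $n\ge5$. There are a polynomial $L(y,z,u)\ge0$, quadratic in $u$ with $L_{uu}$ positive definite for $z>0$, and a one-cell synthesis $v$ for (6) with $|v|\le Cz$, such that the minimal cost is zero from every point of $\sigma$, while the indicated trajectories from a nonempty open set have positive cost.*

*Proof* It suffices to treat $n=5$. For each further coordinate, add $z^2(u^i)^2$ to $L$ and put $v^i=0$.

We use a solenoid with expansion $3$ and contraction $2/5$. Along the extremals to be constructed, the momentum is multiplied by about $1/3$ at each turn. Since $1/3<2/5$, it decays faster than the strands approach each other, and so the extremals do not cross.

*Step 1. The model flow.* On the standard solid torus $B=\{(\varphi,w):\varphi\in R/2\pi Z,\ w\in\mathbb C,\ |w|\le1\}\subset R^3$, consider

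$$F(\varphi,w)=\big(3\varphi,\ \tfrac12e^{i\varphi}+\tfrac25e^{il\varphi}w\big),\qquad l\in Z.$$

Since $\frac45<\frac{\sqrt3}2$ and $\frac12+\frac25<1$, this is an orientation preserving embedding of $B$ into its interior. The image of the core is a $(3,1)$ torus knot, hence unknotted. Changing $l$ by one changes its framing by one, so we may fix $l$ to make the framing standard. By the uniqueness of tubular neighborhoods and the isotopy extension theorem [7, Chapters 4 and 8], $F$ is the restriction of the end map of a compactly supported isotopy of $R^3$.

Suspend this isotopy, embed $S^1\times R^3$ in $R^4$ as an open set, and cut off. We obtain a compactly supported $C^\infty$ field $V_0$ on $R^4$ and a copy of $B$ transversal to it, with return time $1$ and return map $F$.

Finally, multiply the coordinate $w$ by a small constant $\rho$. The $\varphi$-derivative of the second component of $F$ then becomes $O(\rho)$.

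*Step 2. The Lagrangian.* Polynomial approximation on the sphere $S^4$, followed by stereographic projection, gives a bounded field

$$V_1(\xi)=P(\xi)(1+|\xi|^2)^{-d},\qquad\deg P\le2d,$$

as close to $V_0$ in $C^1$ on a given ball as we wish. For large $N$ put

$$Z=Nz\,V_1(y/z^2),\qquad L=z^2\,\big|(z^4+|y|^2)^du-Nz^{4d+1}P(y/z^2)\big|^2.$$

Then $L$ is a polynomial, and $L_{uu}$ is positive definite for $z>0$. The control $u=Z$ is admissible and has zero cost.

Substitute $y=z^2\xi$ and $s=N\ln(1/z)$. Then $u-Z=Nz\,(d\xi/ds-V)$, and the cost becomes

$$N\int e^{-\beta s}\,a(\xi)^{-1}\,|d\xi/ds-V(\xi)|^2\,ds,$$

where $V=V_1+2\xi/N$, $a=(1+|\xi|^2)^{-2d}\le1$, and $\beta=(8d+5)/N$. The field $V$ is complete; let $\phi_s$ be its flow. With $\mathcal H=\langle\eta,V\rangle+\frac12a|\eta|^2$, the Euler equations read

$$\frac{d\xi}{ds}=V+a\eta,\qquad\frac{d\eta}{ds}=\beta\eta-\mathcal H_\xi. \tag{13}$$

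The set $\eta=0$ is invariant, and $d\mathcal H/ds=\beta(\mathcal H+\frac12a|\eta|^2)$.

*Step 3. The return map.* Let $F_V$ and $T_V$ be the return map and return time of $V$ on $B$. As $V$ is transversal to $B$, a small covector $\eta$ at $b\in B$ is determined by its restriction $\eta|_B$ and the value of $\mathcal H$. Introduce $r\in R$ and $\nu=(\nu_1,\nu_2)\in\mathbb C\times R$ by

$$\eta|_B=r\,(d\varphi+\langle\nu_1,dw\rangle),\qquad\mathcal H=r^2\nu_2.$$

The solution of (13) with these data has the form $\eta(s)=r\hat\eta(s)$, where $\hat\eta$ is smooth in $(s,b,r,\nu)$, also at $r=0$. Let $T$ be its return time, mark the values at the return by bars, and write $\bar r=\gamma r$. Then

$$\hat\eta(T)|_B=\gamma\,(d\varphi+\langle\bar\nu_1,dw\rangle),\qquad\gamma^2\bar\nu_2=e^{\beta T}\Big(\nu_2+\frac\beta2\int_0^Te^{-\beta s}a|\hat\eta|^2ds\Big). \tag{14}$$

So the return map is smooth in $(b,r,\nu)$ wherever $\gamma\ne0$.

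At $r=0$, the covector $\hat\eta$ annihilates $V$ and solves $d\hat\eta/ds=\beta\hat\eta-\hat\eta\,DV$. Hence

$$d\varphi+\langle\nu_1,dw\rangle=\gamma\,e^{-\beta T_V}F_V^*(d\varphi+\langle\bar\nu_1,dw\rangle). \tag{15}$$

For $V=V_0$, $\beta=0$ and $|\bar\nu|\le1$, formulas (14) and (15) give

$$\gamma=\tfrac13+O(\rho),\quad\gamma_{\bar\nu}=O(\rho),\qquad\nu_1=\tfrac25\gamma e^{-il\varphi}\bar\nu_1,\qquad\nu_2=\gamma^2\bar\nu_2.$$

Choose $\rho$ small, then $V_1$ close to $V_0$, and then $N$ large. At $r=0$, formulas (14) and (15) still express $\nu$ as a locally invertible function of $\bar\nu$, which is $C^1$-close in $\bar\nu$ to the one just found. By the implicit function theorem there is $r_*>0$ such that, for $b\in B$, $|r|\le r_*$ and $|\bar\nu|\le1$, the return is described by

$$\bar b=F_V(b)+rA,\qquad\bar r=\gamma r,\qquad T=T_V(b)+rA_0,\qquad\nu=\Gamma. \tag{16}$$

Here $A,A_0,\gamma,\Gamma$ are smooth functions of $(b,r,\bar\nu)$, and $\bar b$ lies in the interior of $B$. The singular values of $DF_V$ lie in $[0.38,\,3.2]$, and

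$$|dT_V|\le0.01,\quad\tfrac12\le T\le2,\quad0<\gamma\le0.34,\quad|\Gamma|\le\tfrac15,\quad\|\Gamma_{\bar\nu}\|\le\tfrac15. \tag{17}$$

The polynomial $L$ is now fixed.

*Step 4. An invariant graph.* We apply the usual graph transform [8]. Put $\zeta=(b,r)\in\mathcal B=B\times[-r_*,r_*]$, and write the first two relations (16) as $\bar\zeta=\mathcal F(\zeta,\bar\nu)\in\mathcal B$. We have $\mathcal F_{\bar\nu}=O(r_*)$. At $r=0$ the matrix $\mathcal F_\zeta$ is block triangular, with diagonal blocks $DF_V$ and $\gamma$. So in the norm $|\delta b|+C_1|\delta r|$, with a large fixed $C_1$, we have $\|\mathcal F_\zeta\|\le3.5$ for small $r_*$.

Fix $K_1>5\sup\|\Gamma_\zeta\|$, and let $[\,\cdot\,]$ be the Hölder seminorm of exponent $1/10$. Let $\mathcal K$ consist of the $C^1$ maps $\theta:\mathcal B\to\mathbb C\times R$ with

$$|\theta|\le1,\qquad\|D\theta\|\le K_1,\qquad[D\theta]\le K_2.$$

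This set is complete in the uniform metric. For small $r_*$ and $\theta\in\mathcal K$, the equation $\bar\nu=\theta(\mathcal F(\zeta,\bar\nu))$ has, by contraction, a unique solution $\bar\nu=\hat\theta(\zeta)$. It satisfies

$$D\hat\theta=(I-D\theta\,\mathcal F_{\bar\nu})^{-1}D\theta\,\mathcal F_\zeta. \tag{18}$$

Decrease $r_*$, independently of $K_2$, until the following hold:

- the right-hand side of (18) is a $4$-Lipschitz function of the matrix $D\theta$, so that $\|D\hat\theta\|\le4K_1$;
- the map $\zeta\mapsto\mathcal F(\zeta,\hat\theta(\zeta))$ is $4$-Lipschitz;
- the map $\theta\mapsto\hat\theta$ is $2$-Lipschitz in the uniform metric.

Put $\theta^*(\zeta)=\Gamma(\zeta,\hat\theta(\zeta))$. By (17) and (18),

$$|\theta^*|\le1,\qquad\|D\theta^*\|\le\tfrac15K_1+\tfrac45K_1,\qquad[D\theta^*]\le C+\tfrac15\,4^{1.1}[D\theta],$$

where $C$ does not depend on $K_2$. Since $4^{1.1}<5$, for large $K_2$ the map $\theta\mapsto\theta^*$ sends $\mathcal K$ into itself. It is a contraction with constant $2/5$. Let $\theta$ be its fixed point.

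The $C^1$ graph $\nu=\theta(b,r)$ is invariant under the return map. A solution of (13) starting on it exists for all later times and satisfies $|\eta|\le C|r|$.

*Step 5. The field of extremals.* For small $s_*>0$, the points $\xi_0=\phi_{-s_0}(b_0)$ with $0<s_0<s_*$ and $b_0\in\operatorname{int}B$ form an open set $O$ with coordinates $(s_0,b_0)$. Fix $g\in C_c^\infty(O)$, $g\not\equiv0$, and a small $\varepsilon>0$.

To $\xi_0\in O$ assign the solution of (13) that at time $s_0$ lies on the invariant graph over $(b_0,\varepsilon g(\xi_0))$. To any other $\xi_0\in R^4$ assign $(\phi_s(\xi_0),0)$. The two rules agree where $g=0$. We obtain a family of solutions $(\Xi_s(\xi_0),\eta_s(\xi_0))$, $s\ge0$, of class $C^1$ in $(s,\xi_0)$.

We claim that each $\Xi_s$ is a diffeomorphism of $R^4$. For $\xi_0\in O$, let $(s_j,b_j,r_j)$ be the data of the $j$th return; then $|r_j|\le C\varepsilon$. Give $\xi_0$ a nonzero infinitesimal variation, and put $d_j=|\delta s_j|+|\delta b_j|$. Differentiating (16) on the invariant graph and using (17), we get

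$$d_{j+1}\ge(0.37-C\varepsilon)\,d_j-C|\delta r_j|,\qquad|\delta r_{j+1}|\le(0.34+C\varepsilon)|\delta r_j|+C\varepsilon d_j.$$

Initially $d_0>0$ and $|\delta r_0|\le C\varepsilon d_0$. If $\varepsilon$ is small and $|\delta r_j|\le\sqrt\varepsilon\,d_j$, these inequalities give $d_{j+1}\ge0.36\,d_j$ and $|\delta r_{j+1}|\le0.35\sqrt\varepsilon\,d_j$. By induction,

$$d_j>0,\qquad|\delta r_j|\le\sqrt\varepsilon\,d_j\qquad(j\ge0). \tag{19}$$

Every $s\ge0$ is within distance $2$ of some $s_j$. Then $\Xi_s=\Psi(s-s_j,b_j,r_j)$, where $\Psi$ is a fixed $C^1$ map with $\Psi(t,b,0)=\phi_t(b)$. The map $(t,b)\mapsto\phi_t(b)$ is a local diffeomorphism, because $V$ is transversal to $B$. By compactness, there is $c_0>0$ such that, for small $\varepsilon$,

$$|\delta\Xi_s|\ge c_0d_j-C|\delta r_j|,$$

and this is positive by (19). Thus $\Xi_s$ is a local diffeomorphism. It coincides with $\phi_s$ outside a compact set, so it is proper, hence a covering of $R^4$, hence a diffeomorphism.

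The extremals $y=z^2\Xi_s(\xi_0)$ therefore cover $\sigma$ simply. Their field is

$$v(y,z)=Z+Nz\,a(\xi)\,\eta_s(\Xi_s^{-1}(\xi)),\qquad\xi=y/z^2.$$

It is $C^1$ in $\sigma$, and $|v|\le Cz$. By Lemma 1, it is a one-cell synthesis. Where $g(\xi_0)\ne0$, the covector $\eta$ never vanishes, so $L>0$ along the extremal and its cost is positive. ■

*Remark* The sharpness of the rate $1/h$ is proved only for $C^1$ data; we do not determine the critical rate for smoother data. We also do not know whether Theorem 4 holds for $n=3,4$, or with $v\in C^\infty(\sigma)$.

## 5. EXAMPLES

*Example 1* Condition (3) can be checked directly on the feedback. Near a point of $S$, write the closed-loop equation as $dy/dz=w(y,z)$. Suppose that near each such point

$$\|w_y(y,z)\|\le\frac1z+b(z),$$

with $b$ integrable. Gronwall's inequality gives $\|D\pi_h\|=O(1/h)$, and the synthesis is optimal by Theorem 1. The differentiability of the point of arrival need not be established.

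*Example 2* The phenomenon also occurs for time-optimality. Take $f,f^0,v$ from Theorem 3(i) or Theorem 4, and consider the object

$$\dot x=\frac{f(x,u)}{1+f^0(x,u)}.$$

It has the same paths as (6), and the transfer time from height $z_0$ equals $\int_0^{z_0}c^{-1}dz+J$.

For the covector $\psi-c^{-1}dz$, the new Hamiltonian equals $H/(1+f^0)$. Since $c^{-1}dz$ is closed and $H=0$ along the indicated trajectories, this covector satisfies (2) in the new time. So $v$ is a one-cell synthesis that is not time-optimal. The right-hand side of the object is $C^\infty$ for $n\ge3$, and can be taken rational without real poles for $n\ge5$.

*Example 3* Adjoin to (6) a coordinate $x^0$ with $\dot x^0=f^0$, and minimize $x^0(t_1)$ on arrival at the half-space $z\le0$. The covector $(-1,\psi)$ satisfies the maximum and transversality conditions $(E^M)$ of [3, Definition 3], with multiplier $1$.

We obtain nonoptimal syntheses for Mayer problems, with $C^\infty$ data in every dimension at least $4$ and with polynomial data in every dimension at least $6$. For Bolza problems, Theorems 3 and 4 apply as they stand, with zero terminal cost.
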